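# Minimax Limits for Estimating the False Positive Rate of the Bayes Binary Classifier from Noisy Soft Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Cardone and Dytso estimate the false positive rate (FPR) of the Bayes classifier by averaging the noisy soft labels that share a feature. We determine how far this can be improved. For $k$ features, $n$ samples, and independent bounded noise of unknown law, we find the minimax risk up to constants, for all $n$, $k$ and margin exponents. Under their assumption on the class prior, the risk vanishes if and only if $n/\sqrt k\to\infty$, so almost no feature needs to be repeated. Further data then help very little. The risk has order $1/\ln k$ from $n=k^{0.51}$ to $k/\ln k$, and order $1/(\ln k\ln\ln k)$ from $n=k$ to $k\ln k(\ln\ln k)^2$. Only afterwards does it decay as $\sqrt{k/(n\ln k)}$. The lower bound uses an explicit noise law under which repeated labels improve the accuracy only logarithmically. We also obtain the minimax risk when every item has the same number of labels.

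## I. Introduction

The FPR of the Bayes classifier is the false alarm rate of the most accurate decision rule, and so it is a natural benchmark for trained classifiers. Soft labels give direct access to benchmarks of this kind, such as the Bayes error [2]–[4] and the optimal balanced error and AUC [5]. Jeong, Cardone and Dytso [1] treated the FPR. For a finite feature space and bounded additive label noise, they average the labels of each feature and insert the averages into their soft-label estimator. Their guarantee [1, Theorem 3] is consistency for a fixed feature space, where each feature is eventually seen many times.

In this work, we ask what the best estimator achieves when the number of features $k$ may be large. We give matching lower and upper bounds for every sample size. They cover the assumption on the class prior made in [1], a margin condition in its place, and both together. They also give the minimax risk for the Bayes error.

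The closest results are of three kinds.

- With binary labels and equal priors, the Bayes error is an affine function of an $L_1$ distance. Estimating that distance takes order $k/\ln k$ samples [6], [7]. We show that order $\sqrt k$ is the threshold under independent additive noise.
- With $u$ binary labels for each of $n$ items, Lin et al. [8] showed that threshold functionals have resolution $1/\min\{u,\sqrt{u\ln n}\}$. For unknown bounded additive noise we find $1/(\ln n\ln u+\sqrt{u\ln n})$.
- Identifying additive noise from pairs goes back to Kotlarski [9]. For density estimation from pairs, over a larger noise class than ours, the minimax resolution is $\ln\ln n/\ln n$ [10].

To our knowledge, neither the sharp dependence on the number of repetitions nor the rate for random repetitions was known for unknown bounded noise.

We borrow several tools: trigonometric approximation and moment matching [11], [12], hiding rare symbols behind frequent ones [13], Bessel-type smoothing of counts [14], the Poisson product estimator [15], and deconvolution at complex frequencies [16]. The term $\ln n\ln u$ comes from two classical facts on quasi-analyticity. The logarithmic integral [17] gives the estimator, and the convolution construction behind the Denjoy–Carleman theorem [18] gives the lower bound.

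**Notation.** We write $[k]=\{1,\dots,k\}$ and $\mathrm i=\sqrt{-1}$. TV is the total variation distance, and $\mathrm{Poi}_\lambda$ is the Poisson mass function. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the parameters $b,\tau,\alpha$ below.

## II. Problem setting

### A. FPR and Bayes classifier

A feature $x\in[k]$ has unknown probabilities $p_x$. Its soft label $y_x$ is the posterior probability of class 1. Put $\theta_x=y_x-\frac12$, and let $\theta$ denote its value at a random feature. The class priors are $\pi_1=\frac12+\mathbb E\theta$ and $\pi_0=1-\pi_1$. As in [1], the Bayes classifier outputs 1 when $\theta_x\ge0$. Define
$$g_0(t)=(\tfrac12-t)\mathbb 1\{t\ge0\},\qquad g_1(t)=t\,\mathbb 1\{t\ge0\},\qquad T_s=\mathbb E g_s(\theta).$$
The FPR and the Bayes error are
$$\rho_{\rm FP}=T_0/\pi_0,\qquad \rho_{\rm B}=\pi_1-2T_1.\tag{1}$$

### B. Balance and margin

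It is assumed throughout [1] that
$$\pi_1=\Pr(\theta\ge0).\tag{2}$$
We call this *balance*. It gives $T_0=\pi_1/2-T_1$, which removes the jump of $g_0$ from the problem. Balance is a real restriction, so we also treat the problem without it. The margin condition is
$$\Pr(|\theta|\le r)\le(r/\tau)^\alpha\quad\text{for all }r>0.\tag{3}$$
It is vacuous for $\alpha=0$.

### C. Noisy labels

We observe $n$ i.i.d. pairs $(x_i,\tilde y_i)$ with $\tilde y_i=y_{x_i}+z_i$. The noise is independent of the feature. Its law is unknown and *admissible*, meaning that it has mean zero and is supported on $[-b,b]$. We denote its characteristic function by $\varphi$, and we work with the centered labels $t_i=\tilde y_i-\frac12$.

**Definition 1.** Fix $b>0$, $0<\tau\le\min\{b,1\}/8$ and $\alpha\ge0$. The class $\mathcal P_0$ consists of the above models that satisfy (3) and $\pi_0\ge1/4$. The class $\mathcal P_1$ consists of its balanced members. For $s\in\{0,1\}$,
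$$\mathcal R_s(n,k)=\inf_{\hat\rho}\sup_{\mathcal P_s}\mathbb E|\hat\rho-\rho_{\rm FP}|.$$

## III. FPR limits: Finite feature space

Let $L=\ln(e+\min\{k,n^2/k\})$, and let $\Omega\ge1$ solve
$$\Omega=L\ln(e+V)+\sqrt V,\qquad V=NL,\qquad N=\frac{n}{k\,\Omega^\alpha}.\tag{4}$$
The solution is unique because the right-hand side is continuous and nonincreasing in $\Omega$.

**Theorem 1.** *For all $n\ge1$, $k\ge4$ and $s\in\{0,1\}$,*
$$\mathcal R_s(n,k)\asymp\Omega^{-\alpha-s}+n^{-1/2}.$$
*The minimax risk for $\rho_{\rm B}$ over $\mathcal P_0$ has order $\Omega^{-\alpha-1}+n^{-1/2}$.*

*Proof.* See Sections V-B and V-D. ∎

The setting of [1] is $\alpha=0$, $s=1$. There (4) is explicit, and we obtain the following.

**Corollary 1.** *Let $\alpha=0$. Then $\mathcal R_1(n,k)\to0$ if and only if $n/\sqrt k\to\infty$. For $k\ge16$ its order is as follows.*

| Sample size | Order of $\mathcal R_1(n,k)$ |
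|---|---|
| $n\le k/\ln k$ | $1/\ln(e+n^2/k)$ |
| $k/\ln k\le n\le k$ | $1/\big(\ln k\cdot\ln(e+\frac{n\ln k}{k})\big)$ |
| $k\le n\le k\ln k(\ln\ln k)^2$ | $1/(\ln k\ln\ln k)$ |
| $n\ge k\ln k(\ln\ln k)^2$ | $\sqrt{k/(n\ln k)}$ |

**Remark 1.** With neither balance nor margin ($\alpha=s=0$), the risk does not tend to zero. For $s=1$, the lower bound uses only models with $\pi_0=1/2$, so knowing the prior does not improve the rate.

**Remark 2.** The definition of noisy labels in [1] lets the noise law depend on $y_x$. Our lower bounds apply to that larger model. So does our upper bound when $\sqrt V\gtrsim L\ln(e+V)$, as in the last row of the table. The threshold $\sqrt k$ relies on independence, as the results for binary labels [6], [7] show for the Bayes error.

The next example shows that averaging and thresholding can fail even for two features.

**Example 1.** Let $p=(\frac13,\frac23)$ and $y=(\frac12,\frac14)$, with noise uniform on $[-b,b]$. The model is balanced and $\rho_{\rm FP}=\frac14$. The estimator of [1, Theorem 3] splits the data, and averages each label of the first part with the second-part labels of the same feature. With probability tending to $\frac12$, the second-part noises at feature 1 sum to less than $-b$. Then, with high probability, every denoised label is below $\frac12$ and the estimate is 0. That theorem therefore needs ties to be excluded. Theorem 1 gives risk $O(n^{-1/2})$ here.

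## IV. FPR limits: Repeated labels

In crowdsourcing, the number of labels per item is usually fixed. Suppose that $\theta_1,\dots,\theta_n$ are i.i.d. from an unknown law on $[-\frac12,\frac12]$, and that each item receives $u$ labels with independent noises of a common admissible law. Define $\mathcal R_s^{\rm rep}(n,u)$ under the conditions of Definition 1.

**Theorem 2.** *Let $n\ge1$, $u\ge2$, $L=\ln(e+n)$ and $\Omega=L\ln(e+u)+\sqrt{uL}$. Then*
$$\mathcal R_s^{\rm rep}(n,u)\asymp\Omega^{-\alpha-s}+n^{-1/2}.$$

*Proof.* See Section V-E. ∎

Thus $u$ annotators improve the worst-case resolution by a factor of order $\ln u$ only, until $u$ reaches $\ln n(\ln\ln n)^2$.

## V. Proofs of Main Results

### A. Lemmas for the upper bounds

Fix $s$, and write $g=g_s$, $B=b+1$ and $\eta_F(t)=F^{-s}(1+F|t|)^{-\alpha-1}$. Summing (3) over dyadic shells gives
$$\mathbb E\eta_F(\theta)\lesssim F^{-\alpha-s}\qquad(F>0).\tag{5}$$

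**Lemma 1.** *For $F\ge1$ there is a real function $G_F(t)=\int_{-F}^F\gamma_F(\omega)e^{\mathrm i\omega t}d\omega$ with $|\gamma_F|\le C$ such that, uniformly in $|t|\le\frac12$ and $j\ge1$,*
$$|G_F(t)-g(t)|\lesssim\eta_F(t),\qquad |G_F^{(j)}(t)|\lesssim\mathbb 1\{j=1\}+(2F)^j\eta_F(t).$$

*Proof.* Take a real even Schwartz function $\kappa$ with integral 1 and Fourier transform supported in $[-1,1]$. Let $H(r)=\int_{-\infty}^r\kappa$. Then $|H(r)-\mathbb 1\{r\ge0\}|\lesssim(1+|r|)^{-\alpha-2}$. A fixed number of integrations by parts in the inversion formula gives $|H^{(j)}(r)|\lesssim(3/2)^j(1+|r|)^{-\alpha-2}$.

Put $\chi(t)=H(Ft)-H(F(t-1))$ and $G_F=\ell\chi$, where $\ell(t)=\frac12-t$ if $s=0$ and $\ell(t)=t$ if $s=1$. Since $\chi=\mathbb 1_{[0,1]}*F\kappa(F\cdot)$, the spectrum of $G_F$ lies in $[-F,F]$ and $\|G_F\|_1\le C$. For $|t|\le\frac12$ we have $t-1\le-|t|$ and $|\ell(t)|\le F^{-s}(1+F|t|)$. Both bounds follow, using $G_F^{(j)}=\ell\chi^{(j)}+j\ell'\chi^{(j-1)}$. ∎

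**Lemma 2.** *Let $L\ge1$ and $F_u=\min\{u,\sqrt{uL}\}/(8B)$. From $u$ i.i.d. labels in $[-B,B]$ with mean $\theta\in[-\frac12,\frac12]$, one can form a randomized statistic $Z$ with*
$$|\mathbb EZ-g(\theta)|\lesssim\eta_{F_u}(\theta),\qquad \operatorname{Var}Z\lesssim u^{-1}+e^{L/2}\eta_{F_u}(\theta)^2.$$

*Proof.* Write $F=F_u$. If $F<1$, take $Z=0$. Otherwise, imagine an infinite sequence of labels, draw $J\sim\mathrm{Poi}_{u/2}$, and set
$$\Pi(\omega)=\prod_{j\le J}\Big(1+\frac{2\mathrm i\omega t_j}u\Big),\qquad Z_*=\int\gamma_F\Pi\,d\omega .$$
Let $m_2=\mathbb Et_1^2$. Then $\mathbb E\Pi(\omega)=e^{\mathrm i\omega\theta}$ and $\mathbb E\Pi(\omega)\Pi(\omega')=e^{\mathrm i(\omega+\omega')\theta-2\omega\omega'm_2/u}$. Hence $\mathbb EZ_*=G_F(\theta)$ and
$$\operatorname{Var}Z_*=\sum_{j\ge1}\frac{(2m_2/u)^j}{j!}G_F^{(j)}(\theta)^2\lesssim u^{-1}+e^{8B^2F^2/u}\eta_F(\theta)^2.$$
The exponent is at most $L/8$.

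Take $Z=Z_*\mathbb 1\{J\le u\}$. We have $Z_*^2\lesssim u^2\,1.1^J$ and $\mathbb E[1.1^J\mathbb 1\{J>u\}]\le0.55^u\,\mathbb E2^J\le0.91^u$. So $\mathbb E(Z-Z_*)^2\lesssim u^2\,0.91^u\lesssim\eta_F(\theta)^2$. ∎

The next lemma learns the noise from pairs, even where $\varphi$ has zeros. We use the following consequence of the minimum modulus theorem [19, Ch. I, Theorem 11].

**(M)** If $\Phi$ is the characteristic function of a variable bounded by $B'$, and $r>0$, then $|\Phi|\ge e^{-CB'r}$ on some circle $|\zeta|=r'$ with $r'\in[r,2r]$.

**Lemma 3.** *Let $R\ge1$. Suppose we observe $M\geq 1$ independent pairs $(t_j,t_j')=(\theta_j+z_j,\theta_j+z_j')$, with fixed $|\theta_j|\le\frac12$. One can select an admissible law whose characteristic function $\tilde\varphi$ satisfies*
$$\mathbb E\Delta\le e^{CR}M^{-1/2},\qquad \Delta:=\sup_{|\zeta|\le4R}|\tilde\varphi(\zeta)-\varphi(\zeta)|.$$

*Proof.* Let $\psi$ be the characteristic function of the empirical law of the $\theta_j$. The statistics
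$$\hat A_1=\frac1M\sum_je^{\mathrm i\zeta t_j},\qquad \hat A_2=\frac1M\sum_j\mathrm i(t_j-t_j')e^{\mathrm i\zeta t_j}$$
have means $A_1=\psi\varphi$ and $A_2=\psi\varphi'$. Use the supremum norm on $|\zeta|\le8R$. Cauchy's formula on $|\zeta|=16R$ gives $\mathbb E\|\hat A-A\|\le e^{CR}M^{-1/2}$.

Choose a law on $[-\frac12,\frac12]$ and an admissible law for which $\tilde A=(\tilde\psi\tilde\varphi,\tilde\psi\tilde\varphi')$ is closest to $\hat A$. A minimizer exists by weak compactness, and $\|\tilde A-A\|\le2\|\hat A-A\|$. Now
$$\Big(\frac\varphi{\tilde\varphi}\Big)'=\frac{A_2\tilde A_1-A_1\tilde A_2}{\psi\tilde\psi\tilde\varphi^2}.$$
The denominator is the characteristic function of a variable $X$ with $|X|\le2B$. By (M), its modulus is at least $e^{-CR}$ on a circle of radius in $[4R,8R]$. The same holds on the imaginary segment from 0 to that circle, because $\mathbb Ee^{-rX}\ge e^{-2Br}$.

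Integrating along the segment and then the circle gives $|\varphi/\tilde\varphi-1|\le e^{CR}\|\tilde A-A\|$ on the circle. Multiply by $|\tilde\varphi|\le e^{CR}$ and apply the maximum principle. ∎

**Lemma 4.** *Fix $R\ge1$ and an admissible $\tilde\varphi$. Let $u=1$ and $F=R$, or let $u\ge3$ and $F=R\ln u$. There is a function $\Gamma_u$ of $u$ labels with a common $\theta$ such that*
$$|\Gamma_u|\le Fe^{CR},\qquad|\mathbb E\Gamma_u-G_F(\theta)|\le uFe^{CR}\Delta.$$

*Proof.* By (M), $|\tilde\varphi|\ge e^{-CR}$ on a circle of radius in $[2R,4R]$. For $0\le\omega\le R$, integrate over it to define
$$K_\omega(t)=\frac1{2\pi\mathrm i}\oint\frac{e^{\mathrm i\zeta t}}{\tilde\varphi(\zeta)(\zeta-\omega)}\,d\zeta .$$
Then $|K_\omega|\le e^{CR}$ on $[-B,B]$, and Cauchy's formula gives $|\mathbb EK_\omega(\theta+z)-e^{\mathrm i\omega\theta}|\le e^{CR}\Delta$. For $u=1$, set $\Pi_\omega=K_\omega(t_1)$.

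Let $u\ge3$. The function $e^{\mathrm ib\zeta}\tilde\varphi(\zeta)$ is bounded by 1 in the upper half-plane. By Jensen's inequality it is at least $e^{-br}$ at $\zeta=\mathrm ir$. The logarithm of its modulus is at most the Poisson integral of its boundary values. Letting $r\downarrow0$, we obtain
$$\int_0^\infty\frac{-\ln|\tilde\varphi(\omega)|}{\omega^2}\,d\omega\le\frac{\pi b}2 .$$
Since $\int_{R/\sqrt u}^Rd\omega/\omega=\frac12\ln u$, some $\omega_*\in[R/\sqrt u,R]$ has $-\ln|\tilde\varphi(\omega_*)|\le\pi b\,\omega_*/\ln u$.

For $0\le\omega\le F$, let $m=\lfloor\omega/\omega_*\rfloor\le\sqrt u\ln u\le u-1$, and set
$$\Pi_\omega=K_{\omega-m\omega_*}(t_u)\prod_{j\le m}\frac{e^{\mathrm i\omega_*t_j}}{\tilde\varphi(\omega_*)}.$$
We have $|\tilde\varphi(\omega_*)|^m\ge e^{-\pi bR}$ and $|\varphi(\omega_*)^m-\tilde\varphi(\omega_*)^m|\le u\Delta$. Therefore $|\Pi_\omega|\le e^{CR}$ and $|\mathbb E\Pi_\omega-e^{\mathrm i\omega\theta}|\le ue^{CR}\Delta$. In both cases, take $\Gamma_u=2\operatorname{Re}\int_0^F\gamma_F\Pi_\omega\,d\omega$. ∎

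Features that happen to receive $u$ labels are a biased sample of all features. The next weights correct this bias.

**Lemma 5.** *For an integer $u\ge1$ and $R\ge1$, there are numbers $(w_j)_{j\ge0}$ with $w_j=1$ for $j<u$ and $(j+1)|w_j|\lesssim u^6e^{R/2}$, such that $h(\lambda)=\sum_jw_j\mathrm{Poi}_\lambda(j)$ satisfies $\lambda|h(\lambda)|\lesssim u^6/R$ for all $\lambda\ge0$.*

*Proof.* On $[0,1]$, a polynomial $P$ of degree at most $u$ satisfies $\|P\|_\infty\le(u+1)\|P\|_2$, by its Legendre expansion. Let $q_0$ represent evaluation at 0 on the polynomials of degree below $u$ in $L^2((1-r)^2dr)$. Put $q=(1-r)^2q_0$. The inequality above gives $\|(1-r)q_0\|_2\le u+1$, and then $\|q\|_\infty\le(u+1)^2$. By Markov's inequality, $q$, $q'$ and $q''$ are $O(u^6)$. Also $q(1)=q'(1)=0$.

Define $w_j=\int_0^1\mathsf L_j(Rr)q(r)\,dr$, where $\mathsf L_j$ is the Laguerre polynomial. Then $w_j=\mathsf L_j(0)=1$ for $j<u$. We use the classical facts [20] that, for $r\ge0$,
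$$|\mathsf L_j(r)|\le e^{r/2},\qquad\sum_j\mathrm{Poi}_\lambda(j)\mathsf L_j(r)=J_0(2\sqrt{\lambda r})\in[-1,1].$$
The function $f(r)=J_0(2\sqrt{\lambda Rr})$ solves $(rf')'=-\lambda Rf$. Integrating by parts twice gives $\lambda Rh(\lambda)=-\int_0^1f\,(rq')'$.

Similarly, $f(r)=\mathsf L_j(Rr)$ solves $(rf')'-Rrf'=-jRf$, so $jRw_j=-\int_0^1f\,[(rq')'+R(rq)']$. Both bounds follow. ∎

### B. Proof of Theorem 1: Upper bound

The label mean estimates $\pi_0$ with error $O(n^{-1/2})$. By (1) and (2), it suffices to estimate $T_s$ over $\mathcal P_0$ at the claimed rate. We clip the estimates of $\pi_0$ and $T_s$ to $[\frac14,1]$ and $[0,1]$.

**1) The case $\sqrt V\ge L\ln(e+V)$.** Here $N\ge L$. For $U=\lceil N\rceil$ we have $F_U\asymp\Omega$. Divide the labels of each feature into blocks of size $U$ and at most one smaller block. Let block $\beta$ have size $u_\beta$ and mean $\theta_\beta$, and let $Z_\beta$ be its statistic from Lemma 2. Set
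$$\hat T=\frac1n\sum_\beta u_\beta Z_\beta,\qquad\mathcal E=\frac1n\sum_\beta u_\beta\,\eta_{F_{u_\beta}}(\theta_\beta).$$
Since $uF_u^{-s}$ is nondecreasing in $u$, each block contributes at most $UF_U^{-s}/n\lesssim\Omega^{-\alpha-s}/k$ to $\mathcal E$. There are at most $k$ smaller blocks. The full blocks contribute at most $n^{-1}\sum_i\eta_{F_U}(\theta_{x_i})$. By (5), $\mathbb E\mathcal E\lesssim\Omega^{-\alpha-s}$.

Given the features, the bias of $\hat T$ for $n^{-1}\sum_ig(\theta_{x_i})$ is $O(\mathcal E)$. Its variance is $O(n^{-1}+e^{L/2}k^{-1}\Omega^{-\alpha-s}\mathcal E)$. Since $e^L\le2k$, the bound follows. This argument does not use independence of noise and feature. It also works whenever $\sqrt V\gtrsim L\ln(e+V)$.

**2) The case $\sqrt V<L\ln(e+V)$.** Here $V\lesssim L^4$ and $\Omega\asymp L\ln(e+V)\lesssim L^2$. The claim is trivial for bounded $L$, so assume that $L$ is large. Then $n\ge\min\{k,n^2/k\}\gtrsim e^L$. Put $R=\delta L\ge1$, with $\delta$ chosen at the end. The constants in the exponents below do not depend on $\delta$.

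*Learning the noise.* In the first half of the data, form as many disjoint pairs with equal features as possible, say $M$. To bound $M$, split feature $x$ at random into $\lceil kp_x\rceil$ equally likely cells. Features with $p_x\ge1/(2k)$ carry at least half of the mass. Their cells have masses in $[1/(2k),1/k]$, so there are at least $k/2$ such cells.

Each is hit at least twice with probability $\gtrsim\min\{1,n^2/k^2\}$. These events are negatively correlated, since multinomial counts are negatively associated [21]. Chebyshev's inequality gives $\Pr(M<ce^L)\lesssim e^{-L}$. Apply Lemma 3, taking $\tilde\varphi=1$ if $M=0$. We obtain
$$\mathbb E\Delta\le e^{CR-L/2}.\tag{6}$$

*If $V\le1$,* average $\Gamma_1$ over the second half. By (5), (6) and Lemmas 1 and 4, the risk is $O(R^{-\alpha-s}+e^{CR-L/2})$, and $R\asymp\Omega$.

*If $V>1$,* put $u=\lceil V^{1/12}\rceil+2$ and $F=R\ln u\asymp\Omega$. Use a $\mathrm{Poi}_{n/4}$ number of samples from the second half. They are available except with probability $e^{-cn}$, which is negligible after clipping. The counts $n_x$ are independent Poisson variables with means $\lambda_x=np_x/4$.

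For feature $x$, let $\bar\Gamma_1$ be the average of $\Gamma_1$ over its labels. Let $\bar\Gamma_u$ be the average of $\Gamma_u$ over $\lfloor n_x/u\rfloor$ disjoint blocks, or 0 if there are none. With $S_x=0$ when $n_x=0$, define
$$S_x=n_x\big[w_{n_x-1}\bar\Gamma_1+(1-w_{n_x-1})\bar\Gamma_u\big],\qquad\hat T=\frac4n\sum_xS_x .$$
Condition on the first half, and let $m_{1,x}$ and $m_{u,x}$ be the means of $\Gamma_1$ and $\Gamma_u$ at $x$. The coefficient of $\bar\Gamma_u$ vanishes when $n_x\le u$. Hence
$$\mathbb ES_x=\lambda_xm_{u,x}+\lambda_xh(\lambda_x)(m_{1,x}-m_{u,x}).$$
Since $|h|\le\sup_j|w_j|$, replacing these means by $G_R(\theta_x)$ and $G_F(\theta_x)$ changes $\mathbb E\hat T$ by at most $L^Ce^{CR}\Delta$. By (5) and Lemmas 1 and 5, the remaining bias is at most a constant times
$$F^{-\alpha-s}+\frac kn\cdot\frac{u^6}R\cdot R^{-s}\ \lesssim\ \Omega^{-\alpha-s}+\Omega^{-\alpha}L^{-s}V^{-1/2}\ \lesssim\ \Omega^{-\alpha-s}.$$

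For the variance, write
$$S_x=n_xm_{u,x}+n_x(\bar\Gamma_u-m_{u,x})+n_xw_{n_x-1}(\bar\Gamma_1-\bar\Gamma_u).$$
The first term has variance $\lambda_xm_{u,x}^2$. Given $n_x$, the second has second moment at most $2un_x\sup\Gamma_u^2$. The third is bounded by $L^Ce^{CR}\mathbb 1\{n_x\ge1\}$. So $\operatorname{Var}S_x\le L^Ce^{CR}\lambda_x$ and $\operatorname{Var}\hat T\le L^Ce^{CR}/n$.

In both subcases, the risk is $O(\Omega^{-\alpha-s}+L^Ce^{CR-L/2})$. Choose $\delta$ with $C\delta\le1/4$. The last term is then negligible, because $\Omega\lesssim L^2$. ∎

### C. Lemmas for the lower bounds

Put $g^*=g_0$ if $s=0$, and $g^*(t)=|t|$ if $s=1$. The next lemma constructs the least favorable noise.

**Lemma 6.** *Let $D\ge1$ be an integer and $v\ge1$. For a small constant $c_1\le\tau$, set*
$$a=\frac{c_1}{\ln(e+v)+\sqrt{v/D}},\qquad\epsilon=\frac a{100D}.$$
*There are laws $\mu_0,\mu_1$ on $I=\{\epsilon\le|t|\le a\}$, symmetric if $s=1$, and a symmetric density $f$ on $[-b/2,b/2]$, with the following properties.*

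1. *$\int g^*\,d(\mu_1-\mu_0)\ge\epsilon^s/4$.*
2. *Let $d_u$ be the TV distance between the laws of $(\theta+z_1,\dots,\theta+z_u)$ for $\theta\sim\mu_0$ and for $\theta\sim\mu_1$, where the $z_i\sim f$ are independent. Then $d_u\le\exp(-D+Du/(4v))$ for every $u$.*

*Proof. The two laws.* Let $P$ be a polynomial of degree at most $D$. By Bernstein's inequality, its oscillation on $[-2\epsilon,2\epsilon]$ is at most $0.08\sup_{[-a,a]}|P|$. Hence, if $|P|\le5/4$ on $2\epsilon\le|t|\le a$, this oscillation is less than $1/8$.

Suppose that $|P-g^*|\le\epsilon^s/8$ on $I$. For $s=0$ we get a contradiction, since $P(\epsilon)-P(-\epsilon)\ge\frac14-\epsilon$. For $s=1$, consider $\tilde P(t)=(P(t)-P(\epsilon))/(t-\epsilon)$. It is bounded by $5/4$ on $2\epsilon\le|t|\le a$, yet $\tilde P(2\epsilon)\ge\frac34$ and $\tilde P(-\epsilon)\le\frac18$. This is again a contradiction.

By the Hahn–Banach theorem, some signed measure on $I$ of norm 1 annihilates these polynomials and integrates $g^*$ to at least $\epsilon^s/8$. Let $\mu_1$ and $\mu_0$ be twice its positive and negative parts, symmetrized if $s=1$. They satisfy property 1 and have the same first $D$ moments.

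*The noise.* Let $\varrho=D/(8v)$, and choose $\beta_1,\dots,\beta_D$ as follows.

- If $\varrho\le1$, take $\beta_1=\sqrt\varrho$ and $\beta_l=\frac12$ for $l\ge2$.
- If $\varrho>1$, take $\beta_l=\max\{\varrho/l,\frac12\}$.

The sum $Q=\sum_{j=0}^D(\beta_1\cdots\beta_j)^2$ is at most $1+\frac43\varrho$ in the first case, and at most $(2e^\varrho)^2$ in the second. In both cases,
$$Q\le e^{D/(2v)},\qquad\sum_{l\le D}\frac1{l\beta_l}\lesssim\ln(e+v)+\sqrt{v/D}.\tag{7}$$
Put $h_l=\pi ea/(l\beta_l)$ and $f_l(z)=h_l^{-1}\cos^2(\pi z/(2h_l))$ on $[-h_l,h_l]$. Define $f=f_1*\cdots*f_D$. By (7), it is supported in $[-b/2,b/2]$ when $c_1$ is small.

*The distance.* Let $z_{il}\sim f_l$ be independent, and put $z_i=\sum_lz_{il}$. The scores $\xi_{il}=(f_l'/f_l)(z_{il})$ are centered, with variances $\pi^2/h_l^2=(l\beta_l/(ea))^2$. Set
$$W=\sum_{j_1+\dots+j_u=D}\ \prod_{i=1}^u\frac{\xi_{i1}\cdots\xi_{ij_i}}{j_i!}.$$
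We have $f^{(j)}=f_1'*\cdots*f_j'*f_{j+1}*\cdots*f_D$. So the image of the signed measure $W\,d\mathbb P$ under $(z_1,\dots,z_u)$ has density $\sum\prod_if^{(j_i)}/j_i!$. Up to a sign and a translation, this density is
$$\frac1{D!}\,\partial_\theta^D\prod_if(t_i-\theta).$$
Its $L^1$ norm is therefore at most $\mathbb E|W|$. The summands of $W$ are orthogonal, so $\mathbb EW^2\le(ea)^{-2D}Q^u$.

Expand $\prod_if(t_i-\theta)$ in $\theta$ to order $D-1$. The polynomial part cancels between $\mu_0$ and $\mu_1$. For $|\theta|\le a$, the remainder has $L^1$ norm at most $a^D\mathbb E|W|\le e^{-D}Q^{u/2}$. Now use (7). ∎

When repetitions are random, a few features receive far more than $v$ labels. The next lemma hides them.

**Lemma 7.** *Let $0<\lambda_0\le1$, and let $D\ge8$ and $v\ge C(1+\sqrt{\lambda_0D})$ be integers. There is a signed measure $\sigma=\delta_{\lambda_0}-\sigma'$, with $\sigma'$ on $[4\lambda_0,D]$, such that*
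$$\int\lambda\,d|\sigma'|\le\frac{\lambda_0}2,\qquad\sum_{u>v}\Big|\int\mathrm{Poi}_\lambda(u)\,d\sigma\Big|\le e^{-D}.$$

*Proof.* Let $P$ have degree at most $12D$. The extremal property of Chebyshev polynomials gives
$$|P(\lambda_0)|\le e^{C'\sqrt{\lambda_0D}}\max_{[4\lambda_0,D]}|P|.$$
So evaluation at $\lambda_0$ is represented on these polynomials by a signed measure $\varsigma$ on $[4\lambda_0,D]$ of norm at most $e^{C'\sqrt{\lambda_0D}}$.

Take $d\sigma'=(\lambda_0/\lambda)^{v+1}d\varsigma$. Then $\int\lambda\,d|\sigma'|\le\lambda_04^{-v}\|\varsigma\|\le\lambda_0/2$, which also gives $1\le\|\sigma\|\le9/8$. Moreover, $\int\lambda^jd\sigma=0$ for $v<j\le12D$. Since $\mathrm{Poi}_\lambda(u)=\sum_{j\ge u}(-1)^{j-u}\binom ju\lambda^j/j!$, the sum in the lemma is at most $\|\sigma\|\sum_{j>12D}(2D)^j/j!\le e^{-D}$. ∎

### D. Proof of Theorem 1: Lower bound

**1) Reduction.** Let $K=\lfloor k/2\rfloor$. A *base model* has $K$ features, satisfies (3) and $0<|\theta_x|\le2\tau$, and has admissible noise, which must be symmetric if $s=1$. Put $\Theta=\mathbb Eg^*(\theta)$.

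If $s=0$, a base model lies in $\mathcal P_0$ and $\Theta=\pi_0\rho_{\rm FP}$. So $\Theta$ can be estimated with risk $\mathcal R_0+O(n^{-1/2})$.

If $s=1$, replace each feature by two equally likely features with values $\pm\theta_x$. The new model is balanced, with $\pi_0=\frac12$ and $\rho_{\rm FP}=\rho_{\rm B}=\frac12-\Theta$. Its data can be simulated from base data by random sign changes.

Two noiseless features with values $(\tau,-2\tau)$ and $p_1\in\{\frac12,\frac12+\frac1{4\sqrt n}\}$ give the lower bound $cn^{-1/2}$, by the two-point method. It thus remains to prove that estimating $\Theta$ over base models has risk $\gtrsim\Omega^{-\alpha-s}$.

**2) Bounded $k$.** Here (4) gives $\Omega^{2+\alpha}\gtrsim n$. Take $\epsilon=c/\Omega$, $p_1=(\epsilon/\tau)^\alpha$, $p_2=1-p_1$, $\theta_2=\tau$ and $\theta_1\in\{\epsilon,-2\epsilon\}$. Use the squared-cosine noise on $[-b,b]$, which has finite Fisher information. The squared Hellinger distance per sample is $O(p_1\epsilon^2)$, which is at most $1/(10n)$ for small $c$. The two values of $\Theta$ differ by $\gtrsim p_1\epsilon^s$, as required.

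From now on $k$ is large, and $o(1)$ refers to $k\to\infty$, uniformly in $n$. We use two fuzzy hypotheses [22, Section 2.7.4]. It suffices to give two priors such that:

- their data laws are within TV distance $1/2$;
- each produces a base model with probability $1-o(1)$;
- $\Theta$ concentrates around two values at distance $\gtrsim\Omega^{-\alpha-s}$, with fluctuations of smaller order.

**3) The case $n\le k^{3/5}$.** Here $\Omega\asymp L$. Apply Lemma 6 with $v=2$ and $D=\lceil8L\rceil$, so that $\epsilon\asymp1/\Omega$. Define
$$\bar\mu_i=q\mu_i+\frac{1-q}2(\delta_\tau+\delta_{-\tau}),\qquad q=\tfrac12(\epsilon/\tau)^\alpha.\tag{8}$$
These laws have a common mean $m$.

Under prior $i$, the features are uniform and the $\theta_x$ are i.i.d. from $\bar\mu_i$. The noise law is $f*\bar\mu_{1-i}*\delta_{-m}$, which is admissible, and symmetric if $s=1$. By Chebyshev's inequality, (3) holds with probability $1-o(1)$. The means of $\Theta$ differ by at least $q\epsilon^s/4\asymp L^{-\alpha-s}$, while its standard deviation is at most $K^{-1/2}$.

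Condition on the sampled features. A feature seen once has label law $f*\bar\mu_0*\bar\mu_1*\delta_{-m}$ under both priors. For a feature seen twice, change the law of $\theta_x$ and then each of the two noise laws. This costs at most $d_2+2d_1\le3e^{-3D/4}$ in TV distance.

The expected number of features seen twice is at most $n^2/(2K)\le2e^L$. Some feature is seen three times with probability at most $n^3/K^2=o(1)$. The total distance is at most $6e^{-5L}+o(1)<1/2$.

**4) The case $n>k^{3/5}$.** Here $L\asymp\ln k$. Put $D=\lceil4\ln k\rceil$ and $\lambda_0=c_2N$, where $c_2\le1$ is a small constant.

- If $N\ge1$, take $v=N+D$ and $\sigma=\delta_{\lambda_0}$.
- If $N<1$, take $v=\lceil C(1+\sqrt{ND})\rceil$ and $\sigma$ from Lemma 7.

Apply Lemma 6. In both cases $1/\epsilon\asymp D\ln(e+v)+\sqrt{vD}\asymp\Omega$, with constants independent of $c_2$.

For each $x<K$, independently draw $\lambda_x\sim|\sigma|/\|\sigma\|$. Under prior $i$, draw $\theta_x$ from $\mu_i$ if $\lambda_x$ falls in the positive part of $\sigma$, and from $\mu_{1-i}$ otherwise. Set $\lambda_K=2n$ and $\theta_K=\tau$. Let $p_x$ be proportional to $\lambda_x$, and let the noise density be $f$.

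Give the estimator $\mathrm{Poi}_{\lambda_x}$ labels for each feature. With probability $1-o(1)$ there are at least $n$ in total, and a random ordering then yields $n$ i.i.d. samples. So it suffices to treat this experiment.

*Distance.* Under each prior the features are independent. Each $x<K$ contributes the TV distance
$$\frac1{\|\sigma\|}\sum_ud_u\Big|\int\mathrm{Poi}_\lambda(u)\,d\sigma\Big|.$$
If $N\ge1$, this is at most $\exp(-D+N(e^{D/(4v)}-1))\le e^{-D/2}$. If $N<1$, splitting the sum at $v$ bounds it by $e^{-3D/4}+e^{-D}$. The total distance is $O(1/k)$.

*Separation.* Put
$$\Lambda=\frac{(K-1)\lambda_0}{\|\sigma\|}\asymp n\Omega^{-\alpha},\qquad S=\sum_{x<K}\lambda_x,\qquad S'=\sum_{x<K}\lambda_xg^*(\theta_x).$$
Then $\Theta=(S'+2ng^*(\tau))/(S+2n)$. The law of $S$ is the same under both priors, and $\mathbb ES\le3\Lambda/2$. Since $\int\lambda\,d\sigma\ge\lambda_0/2$, the two means of $S'$ differ by at least $\Lambda\epsilon^s/8$.

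Both sums have standard deviation $o(\Lambda\epsilon^s)$:

- If $N\ge1$, then $S$ is constant, $\operatorname{Var}S'\le a^{2s}\Lambda^2/(K-1)$, and $a/\epsilon=100D$.
- If $N<1$, both variances are at most $2D\Lambda$. Also $\Omega\lesssim\ln^2k$ and $\Lambda\gtrsim k^{3/5}\Omega^{-\alpha}$.

Thus $\Theta$ concentrates around two values at distance $\gtrsim\Lambda\epsilon^s/n\asymp\Omega^{-\alpha-s}$.

*Margin.* With probability $1-o(1)$ we have $S\le2\Lambda$. The features $x<K$ then have total mass at most $\Lambda/n\le c_2\Omega^{-\alpha}\le(\epsilon/\tau)^\alpha$, if $c_2$ is small. They all have $|\theta_x|\ge\epsilon$, so (3) holds. This completes the proof of Theorem 1. ∎

### E. Proof of Theorem 2

*Upper bound.* As before, it suffices to estimate $T_s$. If $\sqrt{uL}\ge L\ln(e+u)$, then $F_u\asymp\Omega$. Average the statistic of Lemma 2 over the items. By (5), the bias is $O(\Omega^{-\alpha-s})$ and the variance is $O(n^{-1}+n^{-1/2}\Omega^{-\alpha-s})$. This gives the claimed risk.

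Otherwise $u\lesssim L^2$ and $\Omega\asymp L\ln(e+u)$, and we may assume that $L$ is large. Apply Lemma 3 with $R=\delta L$ to one pair from each of half of the items. Average $\Gamma_u$ over the other half, using $\Gamma_1$ if $u=2$. The risk is $O(\Omega^{-\alpha-s}+L^Ce^{CR-L/2})$, which is $O(\Omega^{-\alpha-s})$ for small $\delta$.

*Lower bound.* Apply Lemma 6 with $v=u$ and $D=\lceil4L\rceil$, so that $\epsilon\asymp1/\Omega$. Compare the two laws (8), both with noise density $f$. They satisfy (3), have the same $\pi_0$, and are balanced if $s=1$. Their FPRs differ by $\gtrsim\epsilon^{\alpha+s}$, while the data laws are within TV distance $ne^{-3D/4}<1/2$. The term $n^{-1/2}$ follows from the noiseless example in Section V-D. ∎
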